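# A Multi-Rate Approximate Value Iteration Whose Time-Averaged Bellman Residual Is Bounded State by State by the Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration (AVI) works with a biased and noisy estimate of the Bellman operator. An error made at one state spreads to the others, so guarantees in weighted $p$-norms usually rest on concentrability assumptions. We show that this spreading can be removed from the time-averaged Bellman residual. Our algorithm feeds one temporal difference into several projected recursions with geometrically spaced step-sizes, and averages them.

Suppose that the operator is nonexpansive in the max-norm and maps a known box into itself, that the approximation errors are bounded, and that the martingale noise has bounded conditional variance. Then, almost surely, at every state and for every convex loss minimized at zero, the long-run average loss of the residual is at most that of the approximation error *at the same state*. Hence errors of size $\epsilon$ in any weighted $p$-norm leave a time-averaged residual of at most $\epsilon$ in that norm. The constant one is optimal.

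A finite-time version holds after a number of iterations that has no explicit dependence on the number of states, but is exponential in the effective horizon. We prove that a burn-in exponential in a power of the inverse accuracy is unavoidable for this inequality, for deterministic algorithms and discount factors near one. We also prove that continuous deterministic algorithms which treat states alike have no constant-factor guarantee of this kind for the last iterate.

## 1 Introduction

Reinforcement learning algorithms for large problems rarely evaluate the Bellman operator $T$ exactly. They fit a function approximator, often a neural network, to sampled backups. The fit is good on average under the training distribution, and it may be poor at states that are seldom sampled. These errors persist as training continues.

Bootstrapping makes them hard to control. The target at a well-sampled state depends on the values at its successors, which may be badly sampled. The usual analyses therefore compare the distributions of future states with the training distribution through concentrability coefficients [7, 11]. These coefficients are difficult to verify and may be infinite.

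### 1.1 The residual of approximate value iteration

Ramaswamy and Bhatnagar [13] sought a guarantee that needs no such assumption. They considered
$$J_{n+1}=J_n+a(n)\,[\,TJ_n-J_n+\epsilon_n+M_{n+1}\,],\tag{1}$$
where $\epsilon_n$ is the approximation error and $M_{n+1}$ is martingale noise. Their Theorems 2 and 3 assert that errors asymptotically bounded by $\epsilon$, in a weighted max-norm or $p$-norm, lead to a limit $J$ with $\|TJ-J\|\le\epsilon$ in the same norm.

The proof applies a result about convergent trajectories to trajectories that need not converge. Example 1 below shows that, for (1), the $p$-norm conclusion can fail by an arbitrarily large factor. The underlying question remains: *is there an algorithm whose Bellman residual is no larger than its approximation error, whatever the transition law and whatever the norm?*

We answer this affirmatively for time averages. Under the assumptions of Section 3.1, our algorithm satisfies, almost surely,
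$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\Big[\ell\big(J_n(s)-TJ_n(s)\big)-\ell\big(\epsilon_n(s)\big)\Big]\le0\tag{2}$$
for every state $s$ and every convex $\ell\ge0$ with $\ell(0)=0$ (Theorem 2). *Errors at other states do not appear in (2).* The algorithm is not told the error level, the training distribution or the loss.

Theorem 1 is a finite-time version in expectation. For bounded answers, $1$-Lipschitz losses and discount factor $\gamma$, accuracy $\eta$ takes $(1/\eta)^{O(L)}$ iterations, where $L$ is of order $\min\{1/\eta,\ \ln(1/\eta)/(1-\gamma)\}$.

### 1.2 Stochastic approximation with many rates

Our iterate is an average of $L$ components that move at widely separated rates. We show that any nonexpansive function of this average splits, up to a small remainder, into $L$ pieces, the $k$-th of which depends only on components slower than the $k$-th. Each component therefore follows an almost stationary target. This holds whatever the errors do, because the separation of rates is built into the algorithm.

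Section 6 gives two lower bounds. They concern the long burn-in and the restriction to time averages.

### 1.3 Set-valued maps

Another aim of [13] was to find fixed points of set-valued maps from arbitrary noisy selections. Section 7 does this, in time average, for nonexpansive maps whose values are boxes.

## 2 Definitions and Notation

- **[States]** The states are $1,\dots,d$. We write $\mathcal K=[-1,1]^d$, and $\Pi$ is coordinatewise truncation to $\mathcal K$. An unmarked norm $\|\cdot\|$ is the max-norm.
- **[Weighted norms]** For a probability vector $\omega$ and $1\le p<\infty$, $\|z\|_{\omega,p}^p=\sum_s\omega_s|z(s)|^p$. Zero weights are allowed. For positive $\nu$, $\|z\|_\nu=\max_s|z(s)|/\nu_s$.
- **[Loss]** A loss is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$. Continuing $\ell$ outside $[-2,2]$ along supporting lines gives a Lipschitz loss that is at most $\ell$ and equals it on $[-2,2]$. We call this its *Lipschitz minorant*.
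- **[Moreau envelope]** For a $1$-Lipschitz loss and $\beta>0$, let $\ell_\beta(z)=\min_y\{\ell(y)+\frac\beta2(z-y)^2\}$. It is standard that $\ell_\beta$ is a differentiable loss with $\ell-\frac1{2\beta}\le\ell_\beta\le\ell$. Its derivative is nondecreasing, $\beta$-Lipschitz, bounded by $1$ in absolute value, and zero at $0$.
- **[Median]** $\operatorname{med}(x,y,z)$ is the middle one of three numbers. It is $1$-Lipschitz for the max-norm on $\mathbb R^3$.

## 3 Multi-rate approximate value iteration

At stage $n$ an algorithm submits $J_n\in\mathcal K$ and receives the *answer*
$$Y_n=TJ_n+\epsilon_n+M_{n+1}.$$
This is the same information that (1) uses.

Fix $\gamma\in(0,1]$, an integer $L\ge1$ and a ratio $B\ge2$. Define
$$c_k=\frac{\gamma^{k-1}}{1+\gamma+\dots+\gamma^{L-1}},\qquad a_k=B^{\,k-L-1}\qquad(1\le k\le L),$$
$$\delta_L=\gamma c_L\le\min\{\gamma^L,\,1/L\}.$$
From arbitrary $v_0^1,\dots,v_0^L\in\mathcal K$, **multi-rate AVI** is the recursion
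$$J_n=\sum_{k=1}^Lc_kv_n^k,\qquad v_{n+1}^k=\Pi\big(v_n^k+a_kg_n\big),\tag{3}$$
with $g_n=Y_n-J_n$. It uses one answer per stage and updates each state separately. For $L=1$ it is a projected, constant-step form of (1).

### 3.1 Assumptions

Let $(\mathcal F_n)$ be a filtration for which $v_n^1,\dots,v_n^L$, $\epsilon_n$ and $M_n$ are $\mathcal F_n$-measurable.

- **(MV1)** $T:\mathcal K\to\mathcal K$ and $\|TJ-TJ'\|\le\gamma\|J-J'\|$. The value $\gamma=1$ is allowed.
- **(MV2)** $E[M_{n+1}\mid\mathcal F_n]=0$ and $E[\|M_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2$ for a constant $\sigma$.
- **(MV3)** $\sup_n\|\epsilon_n\|<\infty$ almost surely.

Assumption (MV1) holds for a discounted problem with rewards scaled into $[-(1-\gamma),1-\gamma]$. More generally, let $T$ be an $\alpha$-contraction for $\|\cdot\|_\nu$, as in [13], and let $R>0$ satisfy $R\ge\|T0\|_\nu/(1-\alpha)$. Then (MV1) holds in the coordinates $J(s)/(R\nu_s)$. The algorithm must know this scaling. We use neither monotonicity nor convexity of $T$.

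On a bounded set, (MV2) is the usual noise condition. The bound in (MV3) may be random and arbitrarily large, and it does not enter (2). It holds whenever the output of the approximator is truncated.

## 4 A regret inequality for general multi-rate recursions

In this section $(g_n)$ in (3) is an *arbitrary* sequence in $\mathbb R^d$. We assume (MV1), fix a state $s$, and write $t(x)=Tx(s)$.

For $v=(v^1,\dots,v^L)\in\mathcal K^L$, let $x^k=\sum_{j\le k}c_jv^j\in\mathcal K$, with $x^0=0$. Define scalars $w^k=w^k(v)$ by
$$w^0=0,\qquad w^k=\operatorname{med}\big(w^{k-1}-c_k,\ t(x^{k-1}),\ w^{k-1}+c_k\big).$$
Thus $w^k$ moves toward $t(x^{k-1})$ by at most $c_k$. These numbers are used only in the analysis.

**Lemma 1.** *For $v,\tilde v\in\mathcal K^L$ and $1\le k\le L$:*

1. $|w^k-w^{k-1}|\le c_k$;
2. $|w^k(v)-w^k(\tilde v)|\le\sum_{j<k}c_j\|v^j-\tilde v^j\|$;
3. $|w^L-t(x^L)|\le\delta_L$.

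*Proof.* The first claim is immediate. The second follows by induction, since the median and $t$ are $1$-Lipschitz and $x^{k-1}$ involves only $v^1,\dots,v^{k-1}$.

For the third claim, observe that
$$|t(x^k)-t(x^{k-1})|\le\gamma c_k=c_{k+1}\qquad(1\le k<L).\tag{4}$$
Hence $w^k=t(x^{k-1})$ implies $w^{k+1}=t(x^k)$.

Suppose that $w^k\ne t(x^{k-1})$ for every $k\le L$. By symmetry, assume $t(x^0)>w^1=c_1$. If $t(x^{k-1})>w^k$ and $k<L$, then (4) gives $t(x^k)>w^k-c_{k+1}$. Since $w^{k+1}\ne t(x^k)$, it follows that
$$t(x^k)>w^k+c_{k+1}=w^{k+1}.$$
By induction $t(x^{L-1})>\sum_kc_k=1$, contradicting (MV1).

Therefore $w^L=t(x^{L-1})$, and $|w^L-t(x^L)|\le\gamma c_L$. ∎

Let $x_n^k$ and $w_n^k$ denote these quantities at $v_n$, and put $z_n^k=x_n^k(s)-w_n^k$. By Lemma 1, $z_n^L$ is within $\delta_L$ of the residual $J_n(s)-TJ_n(s)$.

**Lemma 2.** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing and $\beta$-Lipschitz, with $h(0)=0$. For every $N$,*
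$$-\sum_{n<N}g_n(s)\,h(z_n^L)\le2\beta B^L+\frac\beta B\sum_{n<N}\Big(24\|g_n\|+\tfrac12\|g_n\|^2\Big).$$

*Proof.* Put $f_n^k=h(z_n^k)-h(z_n^{k-1})$. Since $z_n^0=0$, we have $h(z_n^L)=\sum_kf_n^k$. Fix $k$ and abbreviate
$$b_n=z_n^{k-1},\qquad u_n=\frac{w_n^k-w_n^{k-1}}{c_k}\in[-1,1],\qquad y_n=v_n^k(s).$$
Then $z_n^k=b_n+c_k(y_n-u_n)$. Consider the Lyapunov function
$$\Psi_n(y)=\int_0^{y-u_n}\big[h(b_n+c_k\tau)-h(b_n)\big]\,d\tau .$$
It is convex and is minimized at $u_n$. Its derivative is $\beta c_k$-Lipschitz, and $\Psi_n'(y_n)=f_n^k$. On $[-1,1]$ it satisfies $0\le\Psi_n\le2\beta c_k$.

Because $u_n\in[-1,1]$, truncation to $[-1,1]$ does not increase $\Psi_n$. Hence
$$\Psi_n(y_{n+1})\le\Psi_n\big(y_n+a_kg_n(s)\big)\le\Psi_n(y_n)+a_kg_n(s)f_n^k+\tfrac12\beta c_ka_k^2\|g_n\|^2.\tag{5}$$

Next we bound the change from $\Psi_n$ to $\Psi_{n+1}$. Let $D_n^k=\|g_n\|\sum_{j<k}c_ja_j$. We have $\|v_{n+1}^j-v_n^j\|\le a_j\|g_n\|$. By Lemma 1, each of $x_n^{k-1}(s)$, $w_n^{k-1}$ and $w_n^k$ therefore changes by at most $D_n^k$ in one stage. Thus
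$$|b_{n+1}-b_n|\le2D_n^k,\qquad c_k|u_{n+1}-u_n|\le2D_n^k.$$
For $y\in[-1,1]$ the interval of integration has length at most $2$, and the integrand has absolute value at most $2\beta c_k$. Consequently
$$|\Psi_{n+1}(y)-\Psi_n(y)|\le4\beta|b_{n+1}-b_n|+2\beta c_k|u_{n+1}-u_n|\le12\beta D_n^k.\tag{6}$$

Combine (5) and (6), divide by $a_k$, and sum over $n$:
$$-\sum_{n<N}g_n(s)f_n^k\le\frac{2\beta c_k}{a_k}+\beta\sum_{n<N}\Big(\frac{12D_n^k}{a_k}+\tfrac12c_ka_k\|g_n\|^2\Big).$$
It remains to sum over $k$. We have $\sum_kc_k/a_k\le B^L$, $\sum_kc_ka_k\le1/B$, and
$$\sum_k\frac{D_n^k}{a_k}=\|g_n\|\sum_jc_j\sum_{k>j}B^{\,j-k}\le\frac{\|g_n\|}{B-1}\le\frac{2\|g_n\|}B.\qquad∎$$

## 5 Analysis of multi-rate AVI

We return to $g_n=Y_n-J_n$. Both theorems of this section follow from one pathwise estimate.

**Lemma 3.** *Assume (MV1). Let $\ell$ be a $1$-Lipschitz loss, let $\beta>0$, and put $h_n=\ell_\beta'(z_n^L)\in[-1,1]$. For every $N$,*
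$$\begin{aligned}\sum_{n<N}\Big[\ell\big(J_n(s)-TJ_n(s)\big)-\ell\big(\epsilon_n(s)\big)\Big]\le{}&N\Big(2\delta_L+\frac1{2\beta}\Big)+2\beta B^L\\&+\frac\beta B\sum_{n<N}\Big(24\|g_n\|+\tfrac12\|g_n\|^2\Big)+\sum_{n<N}h_nM_{n+1}(s).\end{aligned}$$

*Proof.* Put $z=z_n^L$ and $e=TJ_n(s)-w_n^L$, so that $|e|\le\delta_L$. Then
$$J_n(s)-TJ_n(s)=z-e,\qquad g_n(s)=e-z+\epsilon_n(s)+M_{n+1}(s).$$
The properties of the envelope give
$$\ell(z-e)\le\ell_\beta(z)+\delta_L+\frac1{2\beta},\qquad \ell(\epsilon_n(s))\ge\ell_\beta(e+\epsilon_n(s))-\delta_L.$$
By convexity, $\ell_\beta(z)-\ell_\beta(e+\epsilon_n(s))\le h_n\,(z-e-\epsilon_n(s))$. Therefore
$$\ell\big(J_n(s)-TJ_n(s)\big)-\ell\big(\epsilon_n(s)\big)\le2\delta_L+\frac1{2\beta}-h_ng_n(s)+h_nM_{n+1}(s).\tag{7}$$
Sum over $n$ and apply Lemma 2 with $h=\ell_\beta'$. ∎

**Theorem 1.** *Assume (MV1) and (MV2). Suppose that $E\|Y_n-J_n\|^2\le G^2$ for all $n$, where $G\ge1$. Then, for every state $s$, every $1$-Lipschitz loss $\ell$ and every $N\ge B^{L+1}$,*
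$$\frac1N\sum_{n<N}E\,\ell\big(J_n(s)-TJ_n(s)\big)\le\frac1N\sum_{n<N}E\,\ell\big(\epsilon_n(s)\big)+\eta_{L,B},$$
*where $\eta_{L,B}=2\delta_L+8G/\sqrt B$. If $M\equiv0$ and $\|Y_n-J_n\|\le G$, the inequality holds on every sample path, without expectations.*

*Proof.* The variable $h_n$ is $\mathcal F_n$-measurable, so the last sum in Lemma 3 has mean zero. Take $\beta=\sqrt B/(7G)$ and divide by $N$. The terms other than $2\delta_L$ contribute at most
$$\frac1{2\beta}+\frac{2\beta}B+\frac{49G^2\beta}{2B}\le\Big(\frac72+\frac27+\frac72\Big)\frac G{\sqrt B}\le\frac{8G}{\sqrt B}.\qquad∎$$

If the answers lie in $\mathcal K$, we may take $G=2$ for every $d$. Given $\eta\in(0,1)$, the choice
$$L=\Big\lceil\min\Big\{\frac4\eta,\ \frac{\ln(4/\eta)}{1-\gamma}\Big\}\Big\rceil,\qquad B=\Big(\frac{16G}\eta\Big)^2$$
gives $\eta_{L,B}\le\eta$. The required number of stages is $(16G/\eta)^{2L+2}$.

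To remove the additive term, we let the number of rates grow. The **anytime version** runs through epochs $i=2,3,\dots$. Epoch $i$ lasts $N_i=(i+1)^{6(i+2)}$ stages and uses (3) with $\gamma=1$, $L=i$ and $B=i^6$. At the start of an epoch, every component is set equal to the current iterate. This version does not use the discount factor.

**Theorem 2.** *Under (MV1)–(MV3), the anytime version almost surely satisfies (2), simultaneously for all states $s$ and all losses $\ell$.*

*Proof.* First fix $s$ and a $1$-Lipschitz loss. Let $i(n)$ be the epoch containing stage $n$. Apply Lemma 3 with $\beta=i^3$ to each epoch that begins before $N$, cutting the last one at $N$. We show that each resulting sum is $o(N)$.

The terms $2\delta_L+1/(2\beta)$ tend to zero with $i(n)$, so their sum is $o(N)$.

For $i\ge3$, the start-up term of epoch $i$ is $2i^{6i+3}=2N_{i-1}/i^3$. The start-up terms therefore add up to at most a constant plus $2\sum_{n<N}i(n)^{-3}$, which is $o(N)$.

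By (MV3), there is a finite, sample path dependent $C$ such that
$$24\|g_n\|+\tfrac12\|g_n\|^2\le C\big(1+\|M_{n+1}\|^2\big).$$
This expression is multiplied by $\beta/B=i(n)^{-3}$. Now
$$E\sum_n\frac{1+\|M_{n+1}\|^2}{(n+1)\,i(n)^3}\le(1+\sigma^2)\sum_i\frac{1+\ln N_i}{i^3}<\infty.$$
By Kronecker's lemma, $\sum_{n<N}i(n)^{-3}(1+\|M_{n+1}\|^2)=o(N)$ almost surely.

Finally, $\sum_nh_nM_{n+1}(s)/(n+1)$ is an $L^2$-bounded martingale series. It converges almost surely, so Kronecker's lemma also handles the noise term.

Thus (2) holds almost surely for all states and for a countable family of losses that is dense, under locally uniform convergence, among the $1$-Lipschitz losses. Residuals lie in $[-2,2]$, and the errors are bounded on each path. By approximation and scaling, (2) holds for all Lipschitz losses. For a general loss, apply (2) to its Lipschitz minorant. ∎

**Remark 1.** Updates may be asynchronous. Suppose state $s$ is updated only when an $\mathcal F_n$-measurable indicator $I_n(s)$ equals one. Multiply (7) by $I_n(s)$ and apply Lemma 2 to the sequence $I_n(s)(Y_n(s)-J_n(s))$. Both theorems then hold with the two losses multiplied by $I_n(s)$. The indicators may depend on the iterates.

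### 5.1 The choice of norm

**Corollary 1.** *Under (MV1)–(MV3), the anytime version almost surely has the following properties.*

*(a) For all $p\in[1,\infty)$ and all probability vectors $\omega$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\|TJ_n-J_n\|_{\omega,p}^p\le\limsup_{N\to\infty}\frac1N\sum_{n<N}\|\epsilon_n\|_{\omega,p}^p.$$

*(b) If $\limsup_n\|\epsilon_n\|_\nu\le\epsilon$ and $\epsilon'>\epsilon$, then the stages with $\|TJ_n-J_n\|_\nu>\epsilon'$ have density zero.*

*In the setting of Theorem 1, the recursion (3) satisfies*
$$\frac1N\sum_{n<N}E\|TJ_n-J_n\|_{\omega,p}^p\le\frac1N\sum_{n<N}E\|\epsilon_n\|_{\omega,p}^p+p\,2^{p-1}\eta_{L,B}.\tag{8}$$

*Proof.* For (a), take $\ell(z)=|z|^p$ in (2) and average over the states with weights $\omega$. For (b), take $\ell(z)=(|z|-\epsilon\nu_s)_+$ at state $s$. For (8), apply Theorem 1 to the Lipschitz minorant of $|z|^p$, divided by its Lipschitz constant $p2^{p-1}$. ∎

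No algorithm can improve the constant one. For $0<\epsilon\le1$, the answers $Y_n=0$ have error $\epsilon$ for both constant maps $T\equiv\pm\epsilon(1,\dots,1)$. Whatever value $x$ an algorithm chooses at a state, $\frac12(|x-\epsilon|^p+|x+\epsilon|^p)\ge\epsilon^p$.

The single-rate recursion has no comparable property.

**Example 1.** Let $d=2$, $0<\gamma<1$ and $TJ=(\gamma J(2),0)$. Run (1) without noise, with
$$a(n)=(n+1)^{-2/3},\qquad t_n=\sum_{j<n}a(j),\qquad\epsilon_n=(0,\cos t_n).$$
The curve $\bar J(t)=\frac12(\gamma\sin t,\ \cos t+\sin t)$ solves $\dot J=TJ-J+(0,\cos t)$. Taylor's formula gives
$$\|J_{n+1}-\bar J(t_{n+1})\|\le\big(1-(1-\gamma)a(n)\big)\|J_n-\bar J(t_n)\|+a(n)^2.$$
Hence $J_n-\bar J(t_n)\to0$, and
$$TJ_n(1)-J_n(1)=\frac\gamma2\cos t_n+o(1).$$
Since $t_n=3n^{1/3}+\text{const}+o(1)$ is equidistributed modulo $2\pi$, the mean squared residual at state 1 tends to $\gamma^2/8$. No error is ever made at that state. With $\omega=(1-\theta,\theta)$, we have $\|\epsilon_n\|_{\omega,2}\le\sqrt\theta$, so the ratio of residual to error is unbounded as $\theta\downarrow0$.

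**Remark 2.** Coverage is still needed to pass from residuals to policies. Consider a discounted reward maximization problem with initial distribution $\rho$. Let $d^\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$, and let $\pi_n$ be greedy for $J_n$. The standard identity $(1-\gamma)\rho(J^\pi-J)=d^\pi(T_\pi J-J)$, applied to $\pi^*$ and $\pi_n$, gives
$$\rho(J^*-J^{\pi_n})\le\frac{2C}{1-\gamma}\|TJ_n-J_n\|_{\omega,2},\qquad C=\max_\pi\|d^\pi/\omega\|_{\omega,2}.$$
The maximum is over stationary deterministic policies; compare [15]. If $\limsup_n\|\epsilon_n\|_{\omega,2}\le\epsilon$, Corollary 1 bounds the long-run average policy loss by $2C\epsilon/(1-\gamma)$.

### 5.2 Relation to earlier work

Max-norm error bounds for AVI are classical [3]. Munos [11] and Farahmand, Munos and Szepesvári [7] treat $p$-norm errors and bound the policy loss using concentrability coefficients.

For general nonexpansive maps, Bravo, Cominetti and Pavez-Signé [5] bound the residual of the inexact averaged iteration. With constant steps and errors of size $\epsilon$, their error term grows like $\epsilon\sqrt n$. Lee [10] obtains $O(1/n+\epsilon\ln n)$ for the dual Halpern iteration. These are last-iterate bounds with polynomial rates, but they measure errors in the norm for which the map is nonexpansive. In Theorem 2 errors do not accumulate, and $T$ need not be nonexpansive for $\|\cdot\|_{\omega,p}$.

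Other methods use more information. Dynamic policy programming [1] and KL-regularized value iteration [14] approximate the affine map $J\mapsto r+\gamma PJ$ for every state-action pair, and exploit its linearity to average errors. They have polynomial rates and are preferable when that finer approximation is available. The methods of [15] minimize an estimate of the Bellman error over a function class. Our algorithm sees only approximate values of the nonlinear operator $T$.

Several ingredients come from elsewhere:

- Separation of time scales is standard in stochastic approximation [4].
- Averaging learners on geometrically separated time scales is the idea behind the swap regret algorithms of Dagan, Daskalakis, Fishelson and Golowich [6] and Peng and Rubinstein [12]. Their lower bounds also suggested the dyadic blocks in Theorem 3.
- Inequalities (5) and (6) adapt Zinkevich's analysis of a moving comparator [16].
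- The link between regret and fixed points appears in [9]. Comparing the scores of two forecasters on the same sequence is in the spirit of [8].

In [6, 12], a deviation acts separately on each action in a mixture. Here $T$ acts nonlinearly on the average. Lemma 1 bridges this difference.

## 6 Limits on what can be improved

In this section there is no noise, so $\epsilon_n=Y_n-TJ_n$. A *deterministic algorithm* specifies, for each $d$, the point $J_n\in\mathcal K$ as a measurable function of $Y_0,\dots,Y_{n-1}$.

### 6.1 The length of the burn-in

**Theorem 3.** *Let $N=2^m$ with $m\ge1$, and let $1-\frac1{16m^2}\le\gamma\le1$. There is a $d$ with the following property. For every deterministic algorithm, there are an affine Bellman operator satisfying (MV1) and answers with $\|Y_n-J_n\|\le1$ such that, for uniform $\omega$,*
$$\frac1N\sum_{n<N}\|TJ_n-J_n\|_{\omega,2}^2\ge\frac1N\sum_{n<N}\|\epsilon_n\|_{\omega,2}^2+\frac1{162\,m^4}.$$

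*Proof.* For $x,y\in\mathbb R^N$ write $\langle x,y\rangle=\frac1N\sum_{n<N}x_ny_n$. Put $Q=2m^2$ and $\theta=\pi/(4m)$.

*Step 1: a chain of Gaussian laws.* For $0\le i<m$ and $0\le l\le2m$, divide time into $2^i$ equal blocks. Give each block its own independent standard normal variables $Z,Z'$. Define a random sequence equal to
$$Z\cos l\theta+Z'\sin l\theta\quad\text{on the first half of the block},\qquad Z\quad\text{on the second half}.$$
Call its law $\mu_{2mi+l}$. This is consistent, since $(i,2m)$ and $(i+1,0)$ give the same law. Under $\mu_0$ the sequence is constant, and under $\mu_Q$ its entries are independent.

Take disjoint layers of states $S_0,\dots,S_Q$, each of size $q$. Independently for each $s\in S_j$, draw $\xi(s)\sim\mu_j$. For $j<Q$, use the representation with $l<2m$. Let $\xi'(s)\sim\mu_{j+1}$ be built from the same normal variables, with $l+1$ in place of $l$.

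Give the algorithm the answers $Y_n=J_n+\Pi(\alpha\xi_n)$, where $\alpha>0$ is chosen below. Then $J_n$ is a function of $\xi_0,\dots,\xi_{n-1}$. Write $J(s)=(J_n(s))_{n<N}$.

On the second half of a block, $\xi_n'(s)=\xi_n(s)$. On the first half,
$$\xi_n'(s)=\xi_n(s)\cos\theta+Z''\sin\theta,\qquad Z''=-Z\sin l\theta+Z'\cos l\theta.$$
The centered variable $Z''$ is independent of $\xi_0,\dots,\xi_n$. Since $|J_n(s)|\le1$,
$$E\langle\xi'(s)-\xi(s),J(s)\rangle\ge-\tfrac12(1-\cos\theta)\ge-\theta^2/4.\tag{9}$$
For $s\in S_Q$, independence gives $E\langle\xi(s),J(s)\rangle=0$.

*Step 2: the operator.* For each $j<Q$, choose a bijection $\varphi:S_j\to S_{j+1}$ that minimizes
$$\frac1q\sum_{s\in S_j}\max_{n<N}|\xi_n(\varphi s)-\xi_n'(s)|.$$
This minimum is the $1$-Wasserstein distance between two empirical measures of $\mu_{j+1}$. Its expectation tends to zero as $q\to\infty$, independently of the algorithm.

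Set $TJ(\varphi s)=\gamma J(s)$, and set $TJ(s)=\operatorname{sgn}\xi_0(s)$ for $s\in S_0$. This is the Bellman operator of deterministic chains that terminate with reward $\pm1$. With $r_n=TJ_n-J_n$,
$$\sum_s\langle\xi(s),r(s)\rangle=\sum_{s\in S_0}|\xi_0(s)|+\sum_{s\notin S_Q}\langle\gamma\xi(\varphi s)-\xi(s),J(s)\rangle-\sum_{s\in S_Q}\langle\xi(s),J(s)\rangle.$$
By (9), the expectation of this sum, divided by $q$, is at least
$$\sqrt{2/\pi}-\frac{Q\theta^2}4-Q(1-\gamma)-o(1)\ \ge\ \sqrt{2/\pi}-\frac{\pi^2}{32}-\frac18-o(1).$$
Fix $q$ so large that this exceeds $1/3$. The average of $E[\xi_n(s)r_n(s)]$ over states and stages is then at least
$$\zeta:=\frac1{3(Q+1)}\ge\frac1{9m^2}.$$

*Step 3: the excess loss.* At a given state and stage, let $y$ be the truncation of $\alpha\xi$ to $[-1,1]$. The error is $y-r$. Using $|r|\le2$ and $|\alpha\xi-y|\le\alpha^2\xi^2/4$, we get
$$r^2-(y-r)^2=2yr-y^2\ge2\alpha\xi r-2\alpha^2\xi^2.$$
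With $\alpha=\zeta/2$, the expected average excess is at least $\zeta^2/2\ge1/(162m^4)$. Some realization attains this value. Fixing it determines $T$ and the answers. ∎

For $\gamma=1$ and $p=2$, a deterministic algorithm can therefore guarantee (8) with additive term $\eta$ at $N=2^m$ only if $m\ge(162\eta)^{-1/4}$. The theorem concerns this particular inequality. It does not exclude faster algorithms with weaker guarantees.

### 6.2 The last iterate

Call a deterministic algorithm *continuous* if each $J_n$ depends continuously on the earlier answers. Call it *anonymous* if $J_n(s)=J_n(s')$ whenever $s$ and $s'$ have received identical answers before stage $n$. Started from constant vectors, (3) and the projected form of (1) have both properties.

**Theorem 4.** *Let $\gamma\in(0,1)$, $p\in[1,\infty)$ and $m\ge1$. There are positive weights $\omega$ on $2m$ states and an $\epsilon>0$ with the following property. For every $N$ and every continuous anonymous algorithm, there are a map satisfying (MV1) and answers in $\mathcal K$ such that*
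$$\max_{n<N}\|\epsilon_n\|_{\omega,p}\le\epsilon,\qquad\|TJ_N-J_N\|_{\omega,p}\ge\tfrac14(m/2)^{1/p}\,\epsilon.$$

*Proof.* Label the states $(k,\pm)$ for $1\le k\le m$. Put $b_k=\gamma^{2k}$ and $Z=\sum_{k=1}^mb_{k-1}^{-p}$. Give each of $(k,\pm)$ the weight $b_{k-1}^{-p}/(2Z)$. Let
$$\tau=\gamma(1-\gamma)Z^{-1/p},\qquad\epsilon=4\cdot2^{1/p}\tau.$$
Choose continuous functions $\chi_k:[0,\infty)\to[0,1]$, equal to $1$ on $[0,b_{k+1}]$ and to $0$ on $[b_k,\infty)$.

For $z\in\mathcal K$, define
$$T^zJ(k,\pm)=\pm\gamma\big(b_{k-1}-\|J-z\|\big)_+.$$
This map satisfies (MV1). Run the algorithm with the answers
$$Y_n(k,\pm)=\chi_k(\rho_n)\,T^zJ_n(k,\pm),\qquad\rho_n=\min_{j\le n}\|J_j-z\|.$$
The resulting map $z\mapsto J_N$ is continuous from $\mathcal K$ to itself. By Brouwer's theorem we can choose $z$ with $J_N=z$. Let $T=T^z$.

An error at pair $k$ requires $b_{k+1}<\rho_n<b_{k-1}$. At each stage this holds for at most two values of $k$. The size of such an error is at most
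$$\gamma(b_{k-1}-b_{k+1})\le4\gamma(1-\gamma)b_{k-1}.$$
Hence $\|\epsilon_n\|_{\omega,p}^p\le2(4\tau)^p=\epsilon^p$.

Fix $k$, and let $n\le N$ be the first stage with $\|J_n-z\|<b_k$. All earlier answers at pair $k$ were zero, so anonymity gives $J_n(k,+)=J_n(k,-)$. It follows that $|z(k,+)-z(k,-)|<2b_k$. On the other hand, $Tz(k,+)-Tz(k,-)=2\gamma b_{k-1}$.

The mean absolute residual on the pair is therefore at least $\gamma b_{k-1}-b_k=\gamma(1-\gamma)b_{k-1}$. By convexity, each pair contributes at least $\tau^p$ to $\|Tz-z\|_{\omega,p}^p$. Summing over the $m$ pairs proves the claim. ∎

Since $m$ is arbitrary, this class of algorithms has no constant-factor guarantee at a prescribed final stage that is uniform over max-norm contractions and weights. This is so even for a fixed discount factor.

## 7 Set-valued maps and abstract dynamic programming

In abstract dynamic programming [2], a backup may be known only up to an interval. This leads to box-valued maps
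$$\mathcal TJ=\prod_s\big[\underline TJ(s),\ \overline TJ(s)\big]\subseteq\mathcal K.$$
The algorithm receives a noisy element of $\mathcal TJ_n$ and has no control over which element it is.

**Corollary 2.** *Let $\mathcal T$ be box-valued and nonexpansive for the Hausdorff metric of the max-norm. Let $Y_n=y_n+M_{n+1}$, where $y_n\in\mathcal TJ_n$ is any $\mathcal F_n$-measurable selection and (MV2) holds. Then the anytime version satisfies*
$$\frac1N\sum_{n<N}\operatorname{dist}(J_n,\mathcal TJ_n)\to0\quad\text{almost surely}.$$
*In particular, $J_n$ approaches the set of fixed points of $\mathcal T$ along a set of stages of density one.*

*Proof.* The Hausdorff distance between two boxes is the larger of the distances between their upper corners and between their lower corners. Hence both $\overline T$ and $\underline T$ satisfy (MV1).

Apply Theorem 2 to $\overline T$ with $\ell(z)=z_+$. The errors $y_n-\overline TJ_n$ are bounded and nonpositive, so the average of $(J_n(s)-\overline TJ_n(s))_+$ tends to zero. Applying it to $\underline T$ with $\ell(z)=(-z)_+$ treats the lower endpoint. Summing over the states proves the first claim.

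The function $J\mapsto\operatorname{dist}(J,\mathcal TJ)$ is continuous on the compact set $\mathcal K$ and vanishes exactly at the fixed points. This gives the second claim. ∎

We make no claim for maps with general convex values.

## 8 Conclusions

For max-norm nonexpansive operators on a known box, approximation errors need not propagate into the time-averaged Bellman residual. Multi-rate AVI bounds that residual at each state by the error at the same state, with the optimal constant, and it filters out martingale noise. This gives a time-averaged form of the guarantee sought in [13], in all weighted $p$-norms at once and without concentrability.

The iteration count is too large to serve as a practical prescription, and Theorem 3 shows that it cannot be made polynomial for the same inequality. We leave open whether a guarantee with a larger constant can be reached for general nonlinear operators in a number of stages that is polynomial in the horizon and independent of the number of states.
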